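# Under SETH, Trees and Circles Are Exactly the Fixed Networks That Admit Fast Optimal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data on a line or a circle can be clustered optimally in near-linear time. We ask which other one-dimensional shapes allow this. The network clustering problem places $K$ centers anywhere on a metric graph to minimize the sum of squared distances from $N$ points to their nearest centers. On a tree with $m$ edges, we solve it with $m^{O(\log m)}N\log N$ exact arithmetic operations for every $K$. Thus $O(N\log N)$ operations suffice on each fixed tree, as they do on a circle. Every other fixed connected network with rational edge lengths is hard under the Strong Exponential Time Hypothesis (SETH): for each $\varepsilon>0$, there is a constant $K$ for which $O(N^{2-\varepsilon})$ time is impossible, even for distinct unweighted points. The exponent two is tight for these networks when they have one cycle. With $\nu$ independent cycles we achieve exponent $\nu+1$, which cannot be reduced to $o(\nu/\log\nu)$ in general under the Exponential Time Hypothesis (ETH).

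**Index Terms**—Circular Clustering, Network Clustering, $K$-means, Bracket Dynamic Programming, Fine-Grained Complexity.

## 1 Introduction

Many molecules are one-dimensional without being linear or round. A replication fork is a tree. A spliced intron is a lariat, that is, a circle with a tail. A replicating bacterial chromosome has the shape of the letter θ. Events along such a molecule, like events along rivers or roads, are points on a small network, and their distances are measured along that network.

Debnath and Song [1] found $K$ optimal clusters of $N$ circular points in $O(KN\log^2N)$ time. They used the monotonicity of cluster borders to confine dynamic programming to narrow brackets, and noted that the method applies to any simple loop. In the plane, the same objective is NP-hard [2]. Between these cases lies a natural question: on which shapes is fast optimal clustering possible?

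We answer this question for every fixed network, assuming SETH. Branching alone causes no difficulty, and neither does a circle alone. Attaching one tail to a circle raises the exponent from one to two.

The contributions are the following.

- **Trees.** A tree with $m$ edges can be clustered optimally with $m^{O(\log m)}N\log N$ operations, independently of $K$. A network with $\nu$ independent cycles takes $m^{O(\log m)}N^{\nu+1}\log N$ operations (Theorem 2).
- **A dichotomy.** Assume SETH, and fix a network with rational edge lengths that is neither a tree nor a circle. For each $\varepsilon>0$, some constant $K$ admits no $O(N^{2-\varepsilon})$-time algorithm on that network (Theorem 4).
- **Many cycles.** Under ETH, the worst-case exponent must grow almost linearly with the number of cycles (Theorem 5).

Section 2 reviews earlier work. Section 3 gives the algorithms, their correctness and their runtime. Section 4 proves the lower bounds and the dichotomy. Section 5 discusses their scope, and Section 6 concludes.

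## 2 Related Work

On sorted linear data, matrix searching gives an optimal clustering in $O(KN)$ time [3], [4]. Aggarwal, Schieber and Tokuyama [5] reduced the dependence on $K$, and Chi and Lian [6] recently reached $O(N\log N)$ for every $K$. The passage from a linear to a cyclic problem through monotone borders goes back to work on inscribed polygons [7], [8]. Our bound for the circle combines these ideas, and we include it only for completeness.

Carrizosa, Mladenović and Todosijević [9] introduced sum-of-squares clustering on networks and showed that optimal centers need not be vertices. Eroglu and Iyigun [10] study further structural properties. For trees with centers restricted to nodes, Tamir [11] gave an $O(KN^2)$ dynamic program, whose form our recurrences follow. For the $K$-median objective on trees, Benkoczi and Bhattacharya [12] obtained $O(N\log^{K+2}N)$ for fixed $K$. We know of no earlier near-linear exact algorithm for our problem on a branched tree with unrestricted $K$. Nor do we know of a near-quadratic lower bound for one fixed $K$ on a fixed network.

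Our exchange argument extends the path swapping of [5] to networks. Our count of quadratic pieces follows Gusfield's halving argument for parametric shortest paths [13].

The lower bounds use ETH and SETH [14], and a theorem of Marx [15], [16]. They pass through arithmetic progression detection, which Dudek et al. [17] proposed as a source of hardness. Three ingredients have precedents elsewhere. The quadratic form in Section 4.2 is that of a Conway–Coxeter frieze [18]. Canceling Taylor terms by powers of linear forms resembles kick factorization in accelerator physics [19]. The blank positions in Lemma 6 form a universal set in the sense of Alon, Bukh and Sudakov [20].

## 3 Methods

The algorithm first clusters the data with all edges detached from one another. This reference solution predicts, to within $O(m)$, how many optimal centers lie below any position in the tree. We then run dynamic programming inside the resulting brackets.

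### 3.1 Notation

- $\Gamma$: a *network*, meaning a finite connected graph whose $m$ edges are segments of given lengths. Self-loops and parallel edges are allowed. It is a *circle* if all degrees equal two.
- $d$: shortest-path distance on $\Gamma$.
- $\nu$: the number of independent cycles, equal to $m+1$ minus the number of vertices.
- $X$: the $N$ data points, each given by an edge and a coordinate. We assume $K,m\le N$.
- $SSQ(C)=\sum_{x\in X}d(x,C)^2$: the objective, minimized over sets $C$ of $K$ centers anywhere on $\Gamma$.
- $\Gamma^\circ$: the disjoint union of the closed edges. We regard centers as elements of $\Gamma^\circ$.
- $SSQ^\circ(R)$: the objective on $\Gamma^\circ$, where a point must use a center of $R$ on its own edge and distance is the difference of coordinates.

We write $s_+=\max(s,0)$. Upper bounds count exact arithmetic operations, square roots and comparisons.

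For sorted numbers $x_1,\dots,x_n$, let $ssq(i,j)$ be the sum of squared distances of $x_{i+1},\dots,x_j$ from their mean, with $ssq(i,i)=0$. Prefix sums give it in constant time. For $i>j$, set $ssq(i,j)=(i-j)\Omega$, where $\Omega$ is symbolically large. We use four known facts.

1. The matrix $ssq$ is *Monge*: $ssq(i,j)+ssq(i',j')\le ssq(i,j')+ssq(i',j)$ for $i<i'$ and $j<j'$ [3], [4]. The extension to $i>j$ is checked directly on adjacent rows and columns.
2. The SMAWK algorithm finds all row minima of an $a\times b$ Monge matrix in $O(a+b)$ time, given constant-time access to its entries [8].
3. Optimal clustering of $N$ points on a line takes $O(N\log N)$ time for any number of clusters [6, Corollary 6.1].
4. The minimum of $s$ quadratics in one variable has at most $2s-1$ pieces and can be computed in $O(s\log s)$ time [21].

### 3.2 The algorithms

**The reference solution.** Let $R$ be a set of $K+m$ distinct elements of $\Gamma^\circ$ minimizing $SSQ^\circ$. To compute it, lay the edges on a line with gaps of $2N$ times the largest edge length. Apply Fact 3 with $\min(N,K+m)$ clusters. No optimal cluster spans a gap, since that alone costs more than one cluster per edge. Take the cluster means, and add arbitrary locations until there are $K+m$ distinct ones.

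**The tables.** Suppose that $\Gamma$ is a tree, and root it. Insert empty edges of length zero so that every vertex has at most two child edges. This at most doubles $m$.

Coordinates on each edge increase toward the root. For an edge $e$ with lower end $u$ and length $\ell$, write its points as $x_1\le\dots\le x_n$, and set $x_0=0$ and $x_{n+1}=\ell$. A *border at index $j$* separates $x_j$ from $x_{j+1}$. We use four tables, in which $c$ ranges continuously over $\Gamma^\circ$.

- $V_v(k,c)$ accounts for the points below vertex $v$. There are $k$ borders below $v$, and the cluster at $v$ has center $c$.
- $G_e(k,c)$ does the same for the points and borders on or below $e$. Here $c$ is the center of the cluster at the upper end of $e$.
- $H_e(k,c)$ is the case of $G_e(k,c)$ in which $e$ contains a border.
- $S_e(k,j)$ accounts for the points below a border at index $j$ on $e$, with $k$ borders at or below it.

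At a leaf, $V_v(0,c)=0$ and all other entries are infinite. At a vertex with one child edge $e$, we have $V_v=G_e$. The remaining recurrences are

$$V_v(k,c)=\min_{k_1+k_2=k}\big[G_{e_1}(k_1,c)+G_{e_2}(k_2,c)\big],\tag{1}$$

$$S_e(k,j)=\min\Big\{\min_{i\le j}\big[S_e(k-1,i)+ssq(i,j)\big],\ \min_c\big[V_u(k-1,c)+L_e(j,c)\big]\Big\},\tag{2}$$

$$H_e(k,c)=\min_j\Big[S_e(k,j)+\sum_{i>j}d(x_i,c)^2\Big],\tag{3}$$

$$G_e(k,c)=\min\Big\{H_e(k,c),\ V_u(k,c)+\sum_{i=1}^n d(x_i,c)^2\Big\}.\tag{4}$$

Here $L_e(j,c)=\sum_{i\le j}d(x_i,c)^2$ if $c$ is on another edge. If $c$ has coordinate $y$ on $e$, then

$$L_e(j,c)=\sum_{i\le j}(x_i-y)^2+\sum_{i>j}(y-x_i)_+^2.\tag{5}$$

The last sum vanishes when the center is below the border. Its purpose is to make the minimization over $c$ in (2) a Monge search.

**The brackets.** Let $\rho(v)$ be the number of reference centers on edges below $v$. Let $R_e$ be the reference centers on $e$, and put $\Delta=3m+1$. We compute only the entries satisfying

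$$\begin{aligned}
V_v(k,\cdot):&\quad |k-\rho(v)|\le\Delta,\\
G_e(k,\cdot),\,H_e(k,\cdot):&\quad \big|k-\rho(u)-|R_e|\big|\le\Delta,\\
S_e(k,j):&\quad |R_e\cap[0,x_j)|-\Delta\le k-\rho(u)\le|R_e\cap[0,x_{j+1}]|+\Delta.
\end{aligned}\tag{6}$$

All other entries are infinite.

**Algorithm 1** Tree-Clustering$(\Gamma,X,K)$

1. Sort the points on each edge. Compute $R$ and the brackets (6).
2. Evaluate (1)–(4) from the leaves upward. Store each function of $c$ as a list of quadratic pieces on every edge.
3. Minimize $V_{\rm root}(K-1,c)$ over $c$, and backtrack to recover the centers.

In a general network, the data points divide the edges into $N+m$ *gaps*. To *open* a gap, replace it by two pendant copies of itself, one attached at each of its ends.

**Algorithm 2** Network-Clustering$(\Gamma,X,K)$

1. For each set of $\nu$ gaps whose opening produces a tree, run Algorithm 1 on that tree.
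2. Map the best solution back to $\Gamma$.

### 3.3 The correctness and optimality of the algorithms

We first compare an optimal solution with the reference solution. Lemmas 1 and 2 hold on every network.

Given nonempty finite sets $C,R\subseteq\Gamma^\circ$, list their elements along each edge as a word in the letters $\mathsf C$ and $\mathsf R$. A common element contributes two adjacent letters $\mathsf{CR}$. Cut the word between every two equal adjacent letters, obtaining alternating *runs*.

A *$\mathsf C$-block* is a run that starts and ends with $\mathsf C$ and is neither the first nor the last run on its edge. An $\mathsf R$-block is defined likewise. To *flip* a block is to exchange the two letters throughout it.

**Lemma 1.** *Flipping a block does not increase $SSQ(C)+SSQ^\circ(R)$.*

*Proof.* Let the block lie on an edge $e=[0,\ell]$ with ends $u$ and $v$. A $\mathsf C$-block has an unchanged $\mathsf C$ on each side. In an $\mathsf R$-block, every removed $\mathsf C$ lies between two new ones. In both cases, the interval spanned by $C$ on $e$ does not shrink. Hence neither end of $e$, and no point off $e$, becomes farther from $C$.

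Add two virtual letters $\mathsf C$ at coordinates $-d(u,C)$ and $\ell+d(v,C)$, using the distances before the flip. For a point $x$ on $e$, let $\alpha$ and $\beta$ be its distances on the real line to the nearest $\mathsf C$ and the nearest $\mathsf R$. Its contribution is $\alpha^2+\beta^2$ before the flip, and at most the new value of $\alpha^2+\beta^2$ afterward.

The minimum of $\alpha$ and $\beta$ is the distance to the nearest letter, which does not change. Their maximum is the least radius of a closed interval about $x$ that contains two adjacent unequal letters. Both ends of the block lie between equal letters, so every adjacent unequal pair remains unequal. The maximum therefore does not increase. ∎

**Lemma 2 (Balanced center counts).** *Let $R$ be the reference solution. There is an optimal set $C$ of $K$ centers such that*
$$\big||C\cap Y|-|R\cap Y|\big|\le3m$$
*whenever $Y\subseteq\Gamma^\circ$ meets each edge in an initial segment, possibly empty or complete.*

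*Proof.* Among optimal sets of $K$ distinct elements of $\Gamma^\circ$, choose $C$ to minimize the size of the symmetric difference $C\triangle R$.

Suppose that a $\mathsf C$-block and an $\mathsf R$-block both exist. They are not adjacent, because adjacent runs meet in equal letters. We can therefore flip one and then the other, obtaining $C'$ and $R'$. These are sets, since the two letters of a common element belong to the same run. Their sizes are still $K$ and $K+m$.

Optimality of $R$ gives $SSQ^\circ(R')\ge SSQ^\circ(R)$. By Lemma 1, $C'$ is then optimal. It agrees with $R$ at the locations of the two blocks, and with $C$ elsewhere. Each block has odd length, so it contains a location of $C\triangle R$. Thus $|C'\triangle R|<|C\triangle R|$, a contradiction.

Write $D(Y)=|C\cap Y|-|R\cap Y|$, so that $D(Y)+D(Y^c)=-m$. If there is no $\mathsf C$-block, a contiguous subword has at most two more letters $\mathsf C$ than $\mathsf R$. Indeed, only its first and last runs can have an excess, of one each. Hence $D(Y),D(Y^c)\le2m$, which gives $-3m\le D(Y)\le2m$. If there is no $\mathsf R$-block, then $D(Y),D(Y^c)\ge-2m$, which gives $-2m\le D(Y)\le m$. ∎

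**Theorem 1.** *Algorithm 1 returns an optimal clustering on every tree, and Algorithm 2 does so on every network.*

*Proof.* By induction on (1)–(4), a finite entry is at least the cost of serving its points by $k$ centers, together with $c$ where $c$ appears. Backtracking finds these centers. It remains to show that Algorithm 1 computes a value no greater than the optimum.

Take $C$ from Lemma 2. Subdivide the edges so that each data point and each center is a separate node, using links of length zero where locations coincide. Choose a shortest-path forest rooted at the $K$ centers. It omits $K-1$ links, which we take as the borders.

The number of borders at or below a given border equals the number of centers below it. If the border has index $j$ on $e$, these centers are those on the edges below $e$ and those in an initial segment of $e$. This segment can be chosen between $[0,x_j)$ and $[0,x_{j+1}]$. Similarly, the number of borders below a vertex, or on and below an edge, equals the number of centers there or is one less. By Lemma 2, every entry describing this solution satisfies (6).

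Now follow this solution through the recurrences. A cluster between two borders on one edge costs at least the corresponding $ssq$. The last sum in (5) is zero, because a center lies below the border that closes its cluster. The computed value is therefore at most $SSQ(C)$.

For Algorithm 2, mapping an opened tree back to $\Gamma$ does not increase distances. Conversely, subdivide $\Gamma$ as above for an optimal $C$, and extend a shortest-path forest to a spanning tree. The $\nu$ omitted links lie in different gaps, since otherwise the nodes between two of them would be disconnected. Opening these gaps gives a tree that contains the spanning tree with its lengths. That tree has a solution of cost $SSQ(C)$. ∎

### 3.4 The asymptotic runtime

**Lemma 3.** *On each edge $f$, every finite function $V_v(k,\cdot)$ or $G_e(k,\cdot)$ has at most $m^{O(\log m)}N$ quadratic pieces.*

*Proof.* In a tree, $d(x,c)^2$ is a quadratic in the coordinate of $c\in f$. Each edge has $O(m)$ functions $H_e(k,\cdot)$. By Fact 4, their breakpoints together divide $f$ into $O(mN)$ intervals. Fix one such interval. On it, every finite $H_e(k,\cdot)$ is a single quadratic.

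Form a tree whose nodes are the vertices and edges of $\Gamma$. It has $2m+1$ nodes and maximum degree three. When expanding (1) and (4), label each node by its count $k$ and the alternative chosen there. Label it *unused* if the expansion does not reach it.

There are $w=O(m^2)$ possible labels per node, and consistency only constrains neighboring nodes. The function in question is the minimum, over consistent labelings, of a sum with one quadratic per node.

Let $\beta(t)$ bound the number of pieces of any such minimum on at most $t$ nodes, allowing arbitrary restrictions on labels. Set $\beta(0)=1$. Fixing the label of a centroid leaves at most three independent subtrees, each with at most $t/2$ nodes. The result has at most $3\beta(\lfloor t/2\rfloor)$ pieces.

The $w$ choices of label have a common refinement with at most $3w\beta(\lfloor t/2\rfloor)$ intervals. On each of them, Fact 4 gives at most $2w$ pieces. Hence $\beta(t)\le6w^2\beta(\lfloor t/2\rfloor)$, and $\beta(2m+1)=m^{O(\log m)}$. ∎

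**Theorem 2.** *For every $K$, Algorithm 1 uses $m^{O(\log m)}N\log N$ operations, and Algorithm 2 uses $m^{O(\log m)}N^{\nu+1}\log N$ operations.*

*Proof.* The reference solution takes $O(N\log N)$ time. At most two reference centers lie at the ends of any gap, so the number of entries $S_e(k,j)$ allowed by (6) is at most
$$(N+m)(2\Delta+3)+K+m=O(mN).$$
For fixed $e$ and $k$, the allowed indices form an interval. Facts 1 and 2 thus evaluate the first alternative of (2) in $O(mN)$ total time. Columns with infinite cost are discarded, and values involving $\Omega$ are treated as infinite.

For the second alternative, fix $e$, one of the $O(m)$ allowed functions $V_u(k-1,\cdot)$, and the edge $f$ containing $c$. Let $y$ be the coordinate of $c$, directed toward $e$ if $f\ne e$. Then
$$L_e(j,c)-L_e(j-1,c)=\begin{cases}d(x_j,c)^2,&f\ne e,\\ (x_j-y)_+^2,&f=e.\end{cases}$$
Both expressions are nonincreasing in $y$. Therefore $\phi(j,y)=V_u(k-1,c)+L_e(j,c)$ satisfies the Monge inequality.

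Divide $f$ into consecutive closed intervals $I_p$ at the breakpoints of $V_u(k-1,\cdot)$ and at the data points. Each entry $A[j,p]=\min_{y\in I_p}\phi(j,y)$ takes constant time. For $j<j'$ and $p<p'$, let $y\le y'$ attain $A[j',p]$ and $A[j,p']$, respectively. Then
$$A[j,p]+A[j',p']\le\phi(j,y)+\phi(j',y')\le A[j',p]+A[j,p'].$$
So $A$ is Monge. By Lemma 3, SMAWK finds its row minima in $m^{O(\log m)}N$ time. There are $O(m^3)$ such searches.

Fact 4 evaluates (3). Merging lists of pieces evaluates (1) and (4) within the claimed bound.

Finally, Algorithm 2 examines at most $\binom{N+m}{\nu}\le2N^\nu$ trees, each with $m+\nu\le2m$ edges. ∎

On a circle, the factor $N^\nu$ can be avoided by the method of [1], [7], [8].

**Proposition 1.** *Circular clustering takes $O(N\log N)$ operations for every $K$.*

*Proof.* Treat the circle as one self-loop, and extend the sorted data periodically. The optimum is the minimum of $\sum_{k=1}^K ssq(b_{k-1},b_k)$ over borders $b_0\le\dots\le b_K=b_0+N$.

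By Lemma 2, the $k$th center of some optimum lies between reference centers $k-3$ and $k+4$. Indices out of range stand for the ends of the edge. Each border lies between consecutive centers, so the borders are confined to known brackets of total size $O(N)$. Renumber them cyclically so that the bracket of $b_0$ has size $O(N/K)$.

By Fact 1, replacing two border sequences by their coordinatewise minimum and maximum does not increase their total cost. We may thus solve the middle value of $b_0$ by SMAWK, split every bracket at the resulting border, and recurse on both sides. Each of the $O(\log N)$ levels costs $O(N+K\cdot N/K)=O(N)$. ∎

## 4 Results

We now prove that no other shape admits a comparable algorithm, under standard hypotheses. SETH states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $v$ variables has no $O(2^{(1-\varepsilon)v})$-time algorithm. ETH states that 3-SAT has no $O(2^{\varepsilon v})$-time algorithm for some $\varepsilon>0$. Lower bounds refer to the word RAM.

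Our intermediate problem is $\mathrm{AP}_k$. Given $A_1,\dots,A_k,D\subseteq\{0,\dots,U\}$, it asks for integers $a$ and $b$ with
$$b\in D,\qquad a+(s-1)b\in A_s\quad(1\le s\le k).$$
We construct data whose nearly optimal border positions form arithmetic progressions. Small displacements of the points then test membership in the sets.

### 4.1 Clustering on a lariat

For $K\ge4$, form the *lariat* $\Lambda_K$ from the interval $[-\frac14,K+\frac14]$ by identifying $x$ with $K-x$ for $|x|\le\frac14$. It has a cycle of length $K-\frac12$ and a tail of length $\frac12$. Call the locations $0,1,\dots,K-1$ its *sites*. Site $0$, which is also location $K$, is the midpoint of the tail.

Let $n<M$ be positive integers, and put $\delta=n/M$. Let $P_1,\dots,P_K$ be differentiable, strictly convex functions on $[-\delta,\delta]$ with
$$|P_t|\le\kappa\delta^2,\qquad|P_t'|\le\kappa\delta.\tag{7}$$
Constants in this subsection depend only on $K$ and $\kappa$, and $\delta$ is sufficiently small.

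For $1\le t\le K$, *group* $t$ consists of the $2n$ points $t-\frac12+\xi_{t,j}$, where
$$\xi_{t,j}=M\Big[P_t\Big(\frac jM\Big)-P_t\Big(\frac{j-1}M\Big)\Big],\qquad -n<j\le n.$$
These offsets are $O(\delta)$ and strictly increase with $j$. Near each site we also place an *anchor* of $M-2n$ points, specified below. Thus $N=KM$.

A *grid vector* is a vector $z\in[-\delta,\delta]^K$ with $Mz$ integral. It defines a partition as follows. Cluster $t$ contains anchor $t$. The points of group $t$ with $j\le Mz_t$ go to cluster $t-1$, and the others go to cluster $t\bmod K$.

In cluster $0$, measure a point $x$ of group $K$ by the coordinate $K-x$. Let cluster $t$ have $Mw_t$ points, whose offsets from site $t$ sum to $M\mu_t$. Writing $P_t$ for $P_t(z_t)$, we arrange that

$$\begin{aligned}
w_t&=1-z_t+z_{t+1},&\mu_t&=\tfrac12(z_t+z_{t+1})+P_{t+1}-P_t\quad(1\le t<K),\\
w_0&=1+z_1-z_K,&\mu_0&=\tfrac12(z_1-z_K)+P_1+P_K.
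\end{aligned}\tag{8}$$

To do so, choose each anchor's mean so that (8) holds at $z=0$, and space its points $M^{-2}$ apart. The groups contribute $O(n)$ to each sum of offsets, so each anchor lies within $O(\delta)$ of its site. Moving one group point at a time then verifies (8) for all grid vectors. Define

$$E(z)=2\sum_{t=1}^KP_t(z_t)-\sum_{t=0}^{K-1}\frac{\mu_t^2}{w_t}.\tag{9}$$

**Lemma 4.** *For sufficiently small $\delta$, the optimal cost with $K$ centers is $F_0+M\min_zE(z)$. The minimum is over grid vectors, and $F_0$ can be computed in $O(N)$ operations.*

*Proof.* Moving a point with offset $\xi$ from cluster $t$ to cluster $t-1$ changes its squared distance to its site by $(\frac12+\xi)^2-(\frac12-\xi)^2=2\xi$. The total squared distance to the sites is therefore $F_0+2M\sum_tP_t(z_t)$, with $F_0$ determined at $z=0$. Moving center $t$ from its site to its cluster mean saves $M\mu_t^2/w_t$. Thus the cost $F_0+ME(z)$ is achievable.

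Conversely, centers at the sites cost $O(n)$. An optimal solution must therefore have a center within $O(\sqrt\delta)$ of each anchor, and hence of each site. The sites are at least one apart, so this accounts for all $K$ centers. In particular, center $0$ is in the tail.

Each anchor uses its own center. Each group is at distance $\frac12+O(\sqrt\delta)$ from its two neighboring centers, and at least $1-O(\sqrt\delta)$ from all others. Nearest-center assignment splits the group into a prefix and a suffix. The partition thus comes from a grid vector $z$, and its distances agree with the coordinates used above. Its cost is at least $F_0+ME(z)$. ∎

### 4.2 A two-parameter family of nearly optimal borders

Set $\alpha_1=\alpha_{K-1}=\frac34$ and $\alpha_K=\frac K4$. Set $\alpha_t=1$ for all other $t$. Let $E_p$ denote (9) with polynomials $p_t(s)=\frac12\alpha_ts^2+O(s^3)$ in place of $P_t$. It is analytic near zero. Expansion gives $E_p(z)=Q(z)+O(|z|^3)$, where

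$$\begin{aligned}
Q(z)&=\sum_{t=1}^K\alpha_tz_t^2-\frac14\sum_{t=1}^{K-1}(z_t+z_{t+1})^2-\frac14(z_1-z_K)^2\\
&=\frac14\sum_{t=1}^{K-2}(z_{t+1}-z_t-z_K)^2.
\end{aligned}\tag{10}$$

So $Q$ vanishes exactly when $z_1,\dots,z_{K-1}$ is an arithmetic progression with difference $z_K$.

The cubic error is too large for a tight reduction. Making it smaller than the grid resolution $M^{-2}$ would require $M$ to be about $n^3$. We need $M$ to be nearly linear in $n$, so we use extra clusters to cancel the error to any prescribed order.

Let $K=(k+1)g$, with $k\ge2$ and $g\ge5$. Call $I=\{g,2g,\dots,K\}$ the *test indices*. Write $z=(y,y')$, where $y$ contains the coordinates in $I$.

By (10), $Q$ is positive definite on the subspace $y=0$. Thus $E_p$ is strictly convex in $y'$ on a fixed box about zero. For small $y$, the implicit function theorem gives an analytic critical point $y'=\zeta(y)$ with $\zeta(0)=0$, and this point minimizes $E_p(y,\cdot)$ on the box. Put
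$$W(y)=E_p(y,\zeta(y)),\qquad Q_I(y)=\min_{y'}Q(y,y').$$

**Lemma 5 (Cancellation).** *The polynomials $p_t$ can be chosen with rational coefficients, depending only on $k$ and $g$, so that*
$$W(y)=Q_I(y)+O(|y|^{g-1}).$$

*Proof.* Each term of (9) involves at most two cyclically consecutive coordinates. The test indices divide the other indices into $k+1$ stretches of length $g-1$, which are minimized independently. Hence $W$ is a sum of $k+1$ analytic functions. Each depends on the two test variables at the ends of one stretch.

The linear part $\ell_t$ of $\zeta_t$ depends only on $Q$ and on these two variables. Any values of the two variables extend uniquely to a zero of $Q$. This includes the pairs $(z_{kg},z_K)$ and $(z_K,z_g)$, each of which gives one term and the difference of a progression.

The gradient of $Q$ vanishes at its zeros. It follows that, within a stretch, $\ell_t=\phi+t\chi$ for two independent linear forms $\phi$ and $\chi$ in its test variables. For $r\le g-2$, the $g-1$ powers $(\phi+t\chi)^r$ span all homogeneous polynomials of degree $r$ in those variables, by the Vandermonde determinant.

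Initially, $W=Q_I+O(|y|^3)$. Suppose that $W=Q_I+O(|y|^r)$, where $3\le r\le g-2$. Add $h_ts^r$ to $p_t(s)$ for every $t\notin I$. Since $\mu_t=O(|z|)$, this changes $E_p$ by
$$2\sum_{t\notin I}h_tz_t^r+O(|z|^{r+1}).$$

The change in $W$ lies between the values of this change at the old and new minimizers. Both minimizers have linear part $\ell$. Thus $W$ changes by $2\sum_th_t\ell_t^r+O(|y|^{r+1})$. Choose the $h_t$ in each stretch to cancel its terms of degree $r$. This advances the induction.

All Taylor coefficients involved, and all $h_t$, can be obtained by solving rational linear systems. ∎

### 4.3 The dichotomy

**Theorem 3.** *Fix a network $\Gamma$ with positive rational edge lengths that is neither a tree nor a circle. Fix $k\ge2$ and any $g$ that is sufficiently large in terms of $\Gamma$. Then $\mathrm{AP}_k$ reduces to optimal clustering on $\Gamma$ with $K=(k+1)g$ centers and*
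$$N=O\big(U^{1+2/(g-3)}\big)$$
*distinct unweighted points. The reduction takes $N\log^{O(1)}N$ time, and the coordinates have a common denominator $N^{O(1)}$.*

*Proof.* We first construct the instance on $\Lambda_K$. Let $Y_{sg}=\{ga:a\in A_s\}$ for $1\le s\le k$, and let $Y_K=D$. For $t\in I$, define
$$\psi_t(x)=1-\sum_{\sigma\in Y_t}\big(1-16(x-\sigma)^2\big)_+^2.\tag{11}$$
This function takes values in $[0,1]$. It vanishes on $Y_t$ and equals one at distance at least $\frac14$ from $Y_t$. Its derivative is bounded by $16$ in absolute value and is $128$-Lipschitz.

Take $p_t$ from Lemma 5. Choose an integer $B'\ge2$ with $|\zeta(y)|_\infty\le(B'-1)|y|_\infty$ near zero. For a positive integer constant $B$, fixed below, set
$$n=B'BgU,\qquad M=\big\lceil n^{(g-1)/(g-3)}\big\rceil,\qquad u=B/M.$$
Then $u\le\delta$ and $\delta^{g-1}\le M^{-2}$. Also $\delta\to0$ as $U\to\infty$, and we may assume that $U$ is large.

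Use $P_t=p_t$ for $t\notin I$. For $t\in I$, use
$$P_t=p_t+\pi_t,\qquad\pi_t(x)=\frac{u^2}{512}\,\psi_t(x/u).$$
Near zero $p_t''\ge\frac12$, while $\pi_t'$ is $\frac14$-Lipschitz. Hence each $P_t$ is strictly convex and satisfies (7), so Lemma 4 applies.

The partial derivative of (9) with respect to each value $P_t$ is $2+O(\delta)\ge1$. Consequently,
$$E(z)\ge E_p(z)+\sum_{t\in I}\pi_t(z_t),\tag{12}$$
with equality when all these penalties vanish. Below, $\kappa_1$ denotes a sufficiently large constant that depends on $k$ and $g$, but not on $B$.

*Suppose that $(a,b)$ solves the progression instance.* Set $y_{sg}=ug(a+(s-1)b)$ for $s\le k$, and $y_K=ub$. These coordinates are on the grid. All penalties vanish, and $Q_I(y)=0$.

Round $\zeta(y)$ to the grid. The choice of $n$ keeps it in $[-\delta,\delta]$. The gradient of $E_p$ in $y'$ vanishes at $\zeta(y)$, so rounding costs $O(M^{-2})$. Lemma 5 now gives
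$$\min_zE(z)\le\kappa_1M^{-2}.\tag{13}$$

*Suppose that there is no solution,* and consider any grid vector $z=(y,y')$. If some $y_t/u$ is at least $\frac14$ from $Y_t$, its penalty is $u^2/512$.

Otherwise, there are $a_s\in A_s$ and $b\in D$ with $|y_{sg}/u-ga_s|<\frac14$ and $|y_K/u-b|<\frac14$. For some $s<k$ we have $a_{s+1}-a_s\ne b$. Therefore
$$|y_{(s+1)g}-y_{sg}-gy_K|\ge u\Big(g-\frac12-\frac g4\Big)\ge\frac{ug}2.$$
The expression inside the absolute value is a sum of $g$ of the linear forms squared in (10). By Cauchy–Schwarz, $Q_I(y)\ge gu^2/16$.

In both cases, (12) and Lemma 5 give
$$E(z)\ge\big(B^2/512-\kappa_1\big)M^{-2}.\tag{14}$$
Choosing $B^2>1024\kappa_1$ separates (13) from (14). The optimal cost thus decides the instance. The bounds on size, construction time and denominators follow from the explicit formulas.

Finally, we transfer the instance to $\Gamma$. Since $\Gamma$ is neither a tree nor a circle, it has a simple cycle through a vertex of degree at least three. Scale $\Gamma$ so that this cycle has length $K-\frac12$. For large $g$, every edge then has length at least ten. The cycle and an initial segment of a third edge at that vertex form a copy of $\Lambda_K$.

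Distances below two between points of this copy are the same in $\Gamma$ as in $\Lambda_K$. As in Lemma 4, all optimal centers lie within $O(\sqrt\delta)$ of the sites. A center outside the copy is therefore on a side edge, close to a vertex of the cycle. Moving it to that vertex does not increase its distance to any point it serves. So the optimum is unchanged. Undoing the rational scaling completes the reduction. ∎

The next lemma connects $\mathrm{AP}_k$ to SETH. It is an auxiliary step, proved here to keep the paper self-contained, and we claim no novelty for it.

**Lemma 6.** *Under SETH, for every $\varepsilon\in(0,1)$ there is a $k$ such that $\mathrm{AP}_k$ has no $O(U^{2-\varepsilon})$-time algorithm.*

*Proof.* Consider a $w$-CNF formula on $v$ variables, and fix a small $\eta>0$. Choose distinct primes $q_1,\dots,q_w>w/\eta$, with product $q$. Call a digit position *blank* if it is divisible by some $q_i$. Blank positions have density at most $\eta$.

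Work in base $\beta=2^{h+1}$, where $h\ge1/\eta$. Encode half the variables in the lowest nonblank digits of a number $a$, using $h$ bits per digit. Encode the other half in $b$ in the same way. All other digits are zero. For $0\le s<q$, the addition $a+\beta^sb$ has no carries, so its $j$th digit is $a_j+b_{j-s}$.

A clause involves at most $w$ digits. If its $i$th digit is $a_j$, require $s\equiv j\pmod{q_i}$, which makes $b_{j-s}=0$. If it is $b_j$, require $s\equiv-j\pmod{q_i}$, which makes $a_{j+s}=0$. The Chinese remainder theorem supplies such an $s$ with $0\le s<q$. Assign the clause to this $s$. Its truth value can be read from $a+\beta^sb$ alone.

Let $k=\beta^{q-1}+1$. There is an upper bound
$$U=O\big(2^{v(1+\eta)/(2(1-\eta))}\big)$$
on $a+(k-1)b$ over all encodings. Let $A_1$ and $D$ be the valid encodings of the two halves. Let $A_{1+\beta^s}$ contain the numbers in $\{0,\dots,U\}$ whose digits satisfy all clauses assigned to $s$. Let every other set be $\{0,\dots,U\}$.

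This instance takes $Uv^{O(1)}$ time to build, and it has a solution exactly when the formula is satisfiable. Choose $\eta$ small in terms of $\varepsilon$. Algorithms with runtime $O(U^{2-\varepsilon})$ for all $k$ would then solve $w$-SAT in $O(2^{(1-\varepsilon/4)v})$ time for all $w$. ∎

Dudek et al. [17, Hypothesis 1.3] state the *$k$-AP hypothesis* for each $k\ge4$: for no $\varepsilon>0$ can a nontrivial $k$-term progression in a subset of $\{0,\dots,U\}$ be detected in $O(U^{2-\varepsilon})$ time.

**Theorem 4 (Dichotomy).** *Fix a network $\Gamma$ with positive rational edge lengths.*

1. *If $\Gamma$ is a tree or a circle, optimal clustering takes $O(N\log N)$ operations, uniformly in $K$.*
2. *Otherwise, assume either SETH or the $k$-AP hypothesis for some $k$. For every $\varepsilon>0$, there is a constant $K$ for which optimal clustering on $\Gamma$ has no $O(N^{2-\varepsilon})$-time algorithm. This holds for distinct unweighted points whose coordinates have a common denominator $N^{O(1)}$.*
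3. *If $\Gamma$ has exactly one cycle, $O(N^2\log N)$ operations suffice, uniformly in $K$.*

*Proof.* Parts 1 and 3 follow from Theorems 1 and 2 and Proposition 1.

For Part 2, we may assume $\varepsilon<1$. Suppose that every constant $K$ admits such an algorithm. Apply Theorem 3 with a sufficiently large $g\ge3+8/\varepsilon$. It solves $\mathrm{AP}_k$ in $O(U^{2-\varepsilon/2})$ time for every $k$. Under SETH, this contradicts Lemma 6. It also refutes every $k$-AP hypothesis, by taking all $A_s$ equal and $D=\{1,\dots,U\}$. ∎

The separation does not depend on using different machine models for the two sides. For fixed $\Gamma$ and $K$, and coordinates as in Part 2, all entries $S_e(k,j)$ and all quadratic coefficients in our algorithms are rationals with $O(\log N)$ bits. Breakpoints are roots of such quadratics and can be compared exactly. The upper bounds then hold on the word RAM too, up to polylogarithmic factors.

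### 4.4 Networks with many cycles

A binary constraint satisfaction instance has variables over an alphabet $\Sigma$ and $h$ constraints. Each constraint lists the allowed value pairs for two distinct variables. Under ETH, it cannot be solved in $f(h)|\Sigma|^{o(h/\log h)}$ time for any computable $f$ [15], [16, Theorem 1.4].

**Theorem 5.** *Under ETH, network clustering cannot be solved in $f(m,K)N^{o(m/\log m)}$ time for any computable $f$. In particular, the exponent $\nu+1$ in Theorem 2 cannot be replaced by $o(\nu/\log\nu)$.*

*Proof.* Take a constraint instance. We may assume that its constraint graph is connected. Number the variable–value pairs $i=1,\dots,J$, and give pair $i$ the code $\sigma(i)=2(i+2Ji^2)$.

For $i\ne i'$, the difference $\sigma(i')-\sigma(i)$ determines both indices. Half of it, taken modulo $2J$, determines $i'-i$, after which it determines $i'+i$.

Put $n=2\sigma(J)$. For each variable and each constraint, take a copy of $\Lambda_4$ with the data of Section 4.1. Use $P_t(x)=\frac12\alpha_tx^2$, and add $\psi_t(Mx)/(512M^2)$ at each tested index. The functions $\psi_t$ are given by (11), with the following test sets.

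- In a variable copy, $Y_2$ consists of the codes of that variable's values, and $Y_4=\{0\}$.
- In a constraint copy, $Y_4$ consists of the differences $\sigma(i')-\sigma(i)$ over its allowed pairs $(i,i')$.

The *ports* of a variable are site 1 of its own copy, site 1 of each constraint in which it comes first, and site 2 of each constraint in which it comes second. Identify the arcs of radius $\frac18$ about all ports of the same variable, preserving direction. Keep all data points.

Let $K$ be the number of resulting sites. Both $m$ and $K$ are $O(h)$. Constants in the rest of the proof may depend on $h$.

Sites remain interior to edges and at least one apart. Each group still has exactly two sites at distance about $\frac12$, reached along its own copy. The argument of Lemma 4 therefore applies. An optimal partition is given by one grid vector $z=Z/M$ per copy, with the clusters at the ports of each variable merged.

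A port cluster at site $t$ has $M(1+O(\delta))$ points. Its mean offset is $\lambda/M+O(\delta^2)$, where $\lambda=(Z_t+Z_{t+1})/2$. Merging clusters adds the sum of their sizes times the squared distances of their means from the joint mean. With $F_0$ summed over the copies, (9) and (10) give

$$M(SSQ-F_0)=\sum_{\text{copies}}\Big[Q(Z)+\frac1{256}\sum_{t\text{ tested}}\psi_t(Z_t)\Big]+\sum_{\text{variables}}\ \sum_{\text{ports}}(\lambda-\bar\lambda)^2+O\Big(\frac{n^3}M\Big).$$

Here $\bar\lambda$ is the average over the ports of the variable. The vectors $Z$ are integral, so the main term is either zero or at least $1/256$.

If it is zero, every copy passes its tests and is a progression with difference $Z_4$. All ports of a variable then carry the code of one of its values. In a constraint copy, the two port values differ by $Z_4\in Y_4$. Uniqueness of differences shows that the chosen pair is allowed.

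Conversely, a satisfying assignment makes the main term zero. In a variable copy with code $\sigma$, use $Z=(\sigma,\sigma,\sigma,0)$. In a constraint copy with codes $\sigma$ and $\sigma'$, use
$$Z=\Big(\frac{3\sigma-\sigma'}2,\ \frac{\sigma+\sigma'}2,\ \frac{3\sigma'-\sigma}2,\ \sigma'-\sigma\Big).$$
These entries are integers of absolute value at most $n$.

Take $M=\kappa_2n^3$, where $\kappa_2$ is a sufficiently large computable function of $h$. The error is then below $1/1024$, so the optimal cost decides satisfiability. The number of points is at most a computable function of $h$ times $|\Sigma|^{O(1)}$, with an absolute exponent. The cited lower bound gives the first claim, and $\nu\le m$ gives the second. ∎

## 5 Discussion

One sign explains why a tail matters. On a circle, the cluster that closes the cycle would contribute $-(z_1+z_K)^2/4$ to (10). All off-diagonal coefficients would then be nonpositive. By the Perron–Frobenius theorem, such a form on a cycle has at most a one-dimensional kernel when it is positive semidefinite. This is the local counterpart of the monotone family of frames in [1]. A center in the tail sees both ends of the cycle in the same direction. The term becomes $-(z_1-z_K)^2/4$, and the kernel can have dimension two.

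The lower bounds concern exact worst-case optimization. The constant $K$ in Theorem 4 depends on $\varepsilon$ and $\Gamma$, and the proof from SETH makes it very large. Under the 4-AP hypothesis, $K=O(1/\varepsilon)$ suffices for each fixed network. The theorems do not exclude fast approximation, or faster exact algorithms for particular small $K$. The algorithms have not been evaluated experimentally.

Two questions remain open. Our bound for trees is quasipolynomial in $m$, and we do not know whether a polynomial dependence is possible. For an individual network with $\nu\ge2$, our general bounds only place the exponent between $2$ and $\nu+1$, under SETH.

## 6 Conclusions

Fast optimal clustering extends from lines and circles to every fixed tree, with a runtime independent of the number of clusters. Under SETH, it extends to no other fixed network. For a circle with one or more trees attached, the optimal exponent is then exactly two.
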